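# GENERIC SMOOTHNESS OF MINIMAX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $v(x)=\min_{y\in Y}\max_{z\in Z}F(x,y,z)$, where $x$ ranges over an open subset of a Banach space, $Y$ and $Z$ are compact manifolds without boundary of dimensions $m\ge2$ and $k$, and $F$ is of class $C^r$. The least integer $r$ which forces $v$ to be generically smooth is found for $m=2$, for $k\le2$, and for $m=3$ with $k$ odd. In these cases, with one derivative less, every Lipschitzian function on $[0,1]$ is such a minimax, provided $Z$ is not a single point.

For large $m$ and $k$, the least order lies between $(\frac14+o(1))km$ and $(\frac12+o(1))km$. The lower bound comes from minimax functions whose generalized gradient equals $[-1,1]$ throughout an interval.

**Introduction.** Following Lebourg [7], a locally Lipschitzian function is called *smooth* at a point if its generalized gradient there is a singleton, and *generically smooth* if this happens on a dense $G_\delta$ set. His Corollary (3.10) shows that, in separable Baire spaces, the maximum of a compact family of regular functions is generically smooth. One continuous derivative is enough, and the size of the index set plays no part.

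We ask how much of this survives a second extremum:
$$v(x)=\min_{y\in Y}\max_{z\in Z}F(x,y,z).\tag{1}$$
Regularity in $x$ alone is useless, since every $1$-Lipschitzian function $f$ on $[0,1]$ equals $\min_y\max_{|z|\le1}[f(y)+z(x-y)]$. So let $Y$ and $Z$ be compact $C^\infty$ manifolds without boundary, of dimensions $m\ge2$ and $k\ge0$, and let $F$ be jointly $C^r$. Denote by $r^*(m,k)$ the least integer $r\ge 1$ for which all functions (1), on open subsets of Banach spaces, are generically smooth. We obtain the following values and bounds.

| Dimensions | Least order |
|---|---|
| $m=2$ | $r^*=2$ |
| $k=0$ or $1$ | $r^*=m$ |
| $k=2,\ m\ge3$ | $r^*=m+1$ |
| $m=3$, $k$ odd | $r^*=(k+5)/2$ |
| $m=3$, $k\ge4$ even | $r^*=k/2+2$ or $k/2+3$ |
| $m\ge7,\ k\ge2$ | $\frac k2\lfloor\frac{m-1}2\rfloor+1\le r^*\le\frac k2(m-2)+3$ |

Thus $C^\infty$ data always suffice, but no finite order suffices independently of $k$ once three variables are minimized.

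Earlier differentiability results for (1) use saddle point assumptions, as in Correa and Seeger [5], or tameness. Pauwels [10] proved that the multiplier formula for a value function gives its derivative almost everywhere along curves when the objective is definable. He also showed that this can fail for path differentiable objectives. Proposition (2.2) below is a statement of that kind for $C^r$ data. In bilevel programming, by contrast, Bolte, Le, Pauwels and Vaiter [3] showed that $C^\infty$ data produce every proper lower semicontinuous function with closed domain.

The closest methods come from the Sard theorems for extrema of smooth families of Rifford [11] and of Barbet, Dambrine, Daniilidis and Rifford [2]. We borrow from them the idea of treating several maximizers as simultaneous unknowns. Those theorems concern critical values of a single extremum. I know of no earlier determination of the order needed for generic smoothness of (1).

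Section 1 refines Morse's analysis of critical sets [8]; decompositions which respect a parameter were used by Moreira [9]. Section 2 derives the upper bounds. Section 3, whose constructions are independent of the first two sections, contains the examples. Their starting point is Whitney's function [13].

**1. Flatness on a critical set.** In this section $r\ge2$ is an integer, and $H$ is a $C^r$ function on an open box in $\mathbb R\times\mathbb R^n\times\mathbb R^l$. Points are written $a=(x,\xi)$ with $\xi=(y,z)$. Differences between the coordinates of two points are written $\Delta x,\Delta y,\dots$. A *portion* of a set is a nonempty relatively open subset, and $\lesssim$ denotes an inequality up to a constant factor.

THEOREM (1.1) *Let $K$ be a nonempty set on which $\partial_\xi H=0$. There are a portion $K'$ of $K$ and a subfamily $u$ of the coordinates $y$ with the following property. For $a=(x,y,z)$ and $a'=(x',y',z')$ in $K'$, there is a point $b=(x',y,\tilde z)$ such that $|b-a'|\lesssim|\Delta y|$ and*
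$$|H(b)-H(a')|\lesssim|\Delta u|^r+|\Delta z|^{2r-2}+|\Delta x|^2.$$
*If $u=y$, the last two terms can be omitted.*

Two lemmas prepare the proof.

LEMMA (1.2) *After replacing $K$ by a portion, one can divide the coordinates $\xi$ into groups $\xi_1,\dots,\xi_{r-1}$, possibly empty, so that for $2\le j\le r-1$:*

(a) *$\xi_j=\varphi_j(x,\xi_{<j})$ on $K$, where $\varphi_j$ is $C^j$;*

(b) *if a $C^j$ function $f(x,\xi_{<j})$ vanishes on $K$ near $a\in K$, then $\partial_\xi f(a)=0$;*

(c) *the $y$-components of $\varphi_j$ have zero derivative with respect to the $z$-coordinates at every point of $K$.*

PROOF. These properties pass to portions. We proceed downwards from $j=r-1$, writing $\xi_{\le j}$ for the coordinates not yet assigned.

For $a\in K$, let $N(a)$ be the space of all $\partial_\xi f(a)$, where $f(x,\xi_{\le j})$ is $C^j$ and vanishes on $K$ near $a$. Near a point where $\dim N(a)$ is maximal, fixed functions $f_1,\dots,f_d$ furnish a basis of $N(a)$. The annihilator $T(a)$ of $N(a)$ in the $\xi_{\le j}$-space then varies continuously. On a smaller portion, its projection to the $y$-coordinates has constant dimension.

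At a point of this portion, choose a maximal family of $y$-coordinates independent on $T(a)$, and complete it by $z$-coordinates to a basis of $T(a)^*$. Call these coordinates $\xi_{<j}$ and the others $\xi_j$. The implicit function theorem, applied to $f_1=\dots=f_d=0$, gives (a) on a portion, and $T(a)$ is the graph of $\partial_\xi\varphi_j(a)$. The constancy of the dimension of its projection gives (c). Finally, a differential as in (b) annihilates $T(a)$, which projects onto the $\xi_{<j}$-space. It is therefore zero. □

Fix $a_0\in K$, and put $\theta_1=\xi_1$ and $\theta_j=\xi_j-\varphi_j(x,\xi_{<j})$ for $j\ge2$. Then $(x,\theta)$ is a $C^1$ coordinate system near $a_0$. For $a\in K$ and a point $b$ with the same $x$-coordinate, put $s_i=|\theta_i(b)-\theta_i(a)|$.

LEMMA (1.3) *Let $1\le j\le r-1$, and let $f$ depend only on $(x,\xi_{\le j})$. For $a,b$ as above, sufficiently near $a_0$:*

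$(A_j)$ *if $f$ is $C^j$ and vanishes on $K$, then $|f(b)|\lesssim\sum_{i\le j}s_i^{\,j+1-i}$;*

$(B_j)$ *if $f$ is $C^{j+1}$ and $\partial_\xi f=0$ on $K$, then $|f(b)-f(a)|\lesssim\sum_{i\le j}s_i^{\,j+2-i}$.*

PROOF. $(A_1)$ is the Lipschitz property.

To deduce $(B_j)$ from $(A_j)$, go from $a$ to $b$ by changing the groups $\theta_i$ one at a time, in order of decreasing $s_i$. While $\theta_i$ moves, $(A_j)$ bounds $\partial_\xi f$ by a multiple of $\sum s_h^{\,j+1-h}$, summed over those $h\le j$ with $s_h\ge s_i$. The move has length $\lesssim s_i$, and $(B_j)$ follows.

To deduce $(A_j)$ from $(B_{j-1})$, put $\tilde f=f(x,\xi_{<j},\varphi_j)$. This $C^j$ function vanishes on $K$, and so does $\partial_\xi\tilde f$ by (1.2)(b). Apply $(B_{j-1})$ to $\tilde f$, and use $|f(b)-\tilde f(b)|\lesssim s_j$. □

PROOF OF THEOREM (1.1). Let $u$ consist of the $y$-coordinates in $\xi_1$. Split $\theta$ into $\theta^y$ and $\theta^z$. By triangularity, $(x,y,\theta^z)$ is also a coordinate system. For $a,a'\in K$ near $a_0$, put
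$$\delta=|\Delta u|+|\Delta z|+|\Delta x|^{1/(r-1)}\le1.$$
Let $b(t)=(x',y,z(t))$, $0\le t\le1$, be the path starting at $(x',y,z)$ along which $\theta^z$ moves affinely to $\theta^z(a')$. We claim that
$$|\theta_j(b(t))-\theta_j(a')|\lesssim\delta^j\qquad(1\le j\le r-1).\tag{2}$$

For $t=0$ this is clear if $j=1$. If $j\ge2$, then $\theta_j(a)=\theta_j(a')=0$ and $|b(0)-a|\le\delta^{r-1}$, which gives it again. It follows that (2) holds for all $t$ when $j=1$, and also for all the $z$-components. Moreover $|\dot z|\lesssim\delta$.

Suppose (2) is known for the indices below $j$. By (1.2)(c) and $(A_{j-1})$,
$$|\partial_z\varphi_j^y(b(t))|\lesssim\sum_{i<j}\delta^{i(j-i)}\lesssim\delta^{j-1}.$$
Hence $\theta_j^y(b(t))$ has derivative $O(\delta^j)$, which proves (2).

Take $b=b(1)$. In the coordinates $(x,y,\theta^z)$ it differs from $a'$ only in $y$, so $|b-a'|\lesssim|\Delta y|$. For the pair $a',b$ we have $s_1=|\Delta u|$, and $(B_{r-1})$ gives
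$$|H(b)-H(a')|\lesssim|\Delta u|^r+\sum_{j=2}^{r-1}\delta^{j(r+1-j)}\lesssim|\Delta u|^r+\delta^{2r-2}.$$
This implies the estimate. If $u=y$, then $s_j=0$ for all $j\ge2$. □

We need two criteria for a set to be null. The first treats its limiting case by a density argument, in the spirit of Bates [1].

LEMMA (1.4) *Let $A\subset\mathbb R^N$ be bounded and let $\phi:A\to\mathbb R$ satisfy $|\Delta\phi|\lesssim\sum_i|\Delta w_i|^{d_i}$, where $d_i>1$ and $\sum1/d_i\le1$. Then $\phi(A)$ is null.*

PROOF. Extending $\phi$ by continuity, we may assume $A$ compact. Use the grid of boxes $Q$ with sides $2^{-\lfloor\nu/d_i\rfloor}$. The oscillation of $\phi$ on $A\cap Q$ is $\lesssim2^{-\nu}\le|Q|$.

Fix an integer $M$. The union of the boxes meeting $A$ decreases to $A$ as $\nu\to\infty$. Therefore those among them with $|Q\setminus A|\ge M^{-N}|Q|$ have total volume tending to zero. In every other box, all $M^N$ congruent subboxes meet $A$. A chain through adjacent subboxes bounds the oscillation there by $O(M^{1-d}|Q|)$, where $d=\min d_i$. Hence $|\phi(A)|\lesssim M^{1-d}$ for every $M$. □

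LEMMA (1.5) *Let $r\ge5$ and $l\le2r-5$. Suppose that pairs of points of a bounded set $K\subset\mathbb R\times\mathbb R^3\times\mathbb R^l$ satisfy*
$$|\Delta x|\lesssim|\Delta y|^2,\qquad|\Delta x|\lesssim|\Delta y|^r+|\Delta z|^{2r-2}.$$
*Then the projection of $K$ to the $x$-axis is null.*

PROOF. We may assume $K$ compact. If its projection has positive measure, a Borel selection gives a random point $(x,y,z)\in K$ with $x$ uniformly distributed on that projection. Let $X_t,Y_t,Z_t$ be the dyadic cubes containing $x,y,z$, of generations $\lfloor t\rfloor$, $\lfloor t/r\rfloor$ and $\lfloor t/(2r-2)\rfloor$.

Write $h$ and $I$ for entropy and mutual information in base $2$, and put $s=2t/r$. Up to bounded additive errors,
$$h(X_t)\ge t,\quad h(Y_t)\le\frac{3t}r,\quad h(Z_t)\le\frac{lt}{2r-2},\quad h(X_t|Y_t,Z_t)=h(X_s|Y_t)=0.$$
With the same convention,
$$\begin{aligned}I(Y_t;Z_t)-I(Y_s;Z_s)&\ge I(Y_t;Z_s|Y_s)\ge I(X_s;Z_s|Y_s)\\&=h(X_s|Y_s)\ge(1-3/r)s.\end{aligned}$$
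Thus $\gamma=\liminf I(Y_t;Z_t)/t$ satisfies $\gamma\ge\frac2r(\gamma+1-\frac3r)$, that is, $\gamma\ge\frac{2(r-3)}{r(r-2)}$. Since $h(X_t)\le h(Y_t)+h(Z_t)-I(Y_t;Z_t)+O(1)$, we obtain
$$1\le\frac3r+\frac l{2r-2}-\gamma\le\frac1{r-2}+\frac{2r-5}{2r-2}<1,$$
a contradiction. □

PROPOSITION (1.6) *Let $v$ be a function of $x$. Let $K$ be the set of points $(x,y,z)$ at which $H=v(x)$, $\partial_yH=0$, the function $H(x,y,\cdot)$ attains its maximum, and $v'(x)$ exists and differs from $\partial_xH$. The projection of $K$ to the $x$-axis is null in each of the following cases:*

(i) $n\le2$;

(ii) $n\le r$ *and* $\frac{n-1}r+\frac l{2r-2}\le1$;

(iii) $n=3$, $r\ge5$ *and* $l\le2r-5$.

PROOF. The set $K$ is the union, over $\tau=1,\frac12,\frac13,\dots$, of the sets $K_\tau$ of its points $a$ for which
$$|v(x')-v(x)-\partial_xH(a)(x'-x)|\ge3\tau|x'-x|\quad\text{whenever }|x'-x|<\tau.\tag{3}$$
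It suffices to show that every nonempty subset of $K_\tau$ has a portion with null projection. Indeed, the union of all such portions of $K_\tau$ has null projection by Lindelöf's theorem, and its complement in $K_\tau$ must then be empty.

Take a portion given by Theorem (1.1). Make it so small that its diameter is less than $\tau$ and that $\partial_xH$ varies by at most $\tau$ on a ball containing all the points used below. Maximality in $z$ gives
$$v(x)\ge H(x,y,\tilde z)\ge v(x')+\partial_xH(a)(x-x')-\tau|\Delta x|-|H(b)-H(a')|.$$
There is a similar inequality with the two points exchanged. Comparing them with (3), and absorbing $|\Delta x|^2$ on a smaller portion, we find
$$|\Delta x|\lesssim|\Delta u|^r+|\Delta z|^{2r-2}.$$
Here either $u$ has at most $n-1$ coordinates, or the last term is absent. The same argument with $\tilde z=z'$ and Taylor's formula gives $|\Delta x|\lesssim|\Delta y|^2$. Cases (i) and (ii) now follow from Lemma (1.4), and case (iii) from Lemma (1.5). □

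**2. Generic smoothness of minimax functions.** Let $\Omega$ be open in a Banach space $E$, not necessarily separable. Let $F$ be $C^r$ on $\Omega\times Y\times Z$, in the Fréchet sense. Put $G(x,y)=\max_zF(x,y,z)$ and $v(x)=\min_yG(x,y)$. By compactness, $v$ is locally Lipschitzian.

THEOREM (2.1) *Let $m\ge2$ and $r\ge2$ be integers. Assume one of the following:*

(a) $m=2$;

(b) $k\le1$ *and* $r\ge m$;

(c) $k\ge2$ *and* $r>2+k(m-2)/2$.

*Then $v$ is strictly Fréchet-differentiable, hence smooth, on a dense $G_\delta$ subset of $\Omega$. If $E$ is finite dimensional, this also holds almost everywhere.*

The last assertion says that $v$ is essentially smooth in the sense of Borwein and Moors [4].

Let $D(x)\subset E^*$ consist of the functionals $\int\partial_xF(x,y,z)\,d\mu(z)$, where $y$ minimizes $G(x,\cdot)$ and $\mu$ is a probability measure on the maximizers of $F(x,y,\cdot)$ with $\int\partial_yF\,d\mu=0$. Such a measure exists at every minimizer, since otherwise separation would give a direction in which $G(x,\cdot)$ decreases. The compactness of $Y$ and of the set of probability measures on $Z$ shows that $D$ has norm compact values and is norm upper semicontinuous.

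PROPOSITION (2.2) *If $E=\mathbb R$ and the assumptions of Theorem (2.1) hold, then $D(x)=\{v'(x)\}$ for almost every $x$.*

PROOF. Suppose that $v'(x)$ exists and $D(x)$ contains a different number. By Carathéodory's theorem, the corresponding measure may be taken with finite support. The admissible weights on this support form a polytope, and at one of its vertices the mean of $\partial_xF$ still differs from $v'(x)$.

We thus obtain a minimizer $y$, maximizers $z_0,\dots,z_q$, and positive weights $\lambda_i$ of sum $1$, such that the vectors $\partial_yF(x,y,z_i)$ are affinely independent and
$$\sum\lambda_i\partial_yF(x,y,z_i)=0,\qquad\sum\lambda_i\partial_xF(x,y,z_i)\ne v'(x).$$
In particular $q\le m$. Call $(x,y,z_0,\dots,z_q)$ an exceptional tuple. By Lindelöf's theorem, it is enough to fix $q$ and treat the exceptional tuples near a given one.

Split local coordinates as $y=(y',y'')\in\mathbb R^{m-q}\times\mathbb R^q$, so that the vectors $\partial_{y''}F(x,y,z_i)$ are the vertices of a simplex with $0$ in its interior. Write $\mathbf z=(z_0,\dots,z_q)$. On a small box, the equations
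$$F(x,y',y'',z_0)=\dots=F(x,y',y'',z_q)$$
determine $y''=\eta(x,y',\mathbf z)$, with $\eta$ of class $C^r$. Let $H(x,y',\mathbf z)$ be the common value. For every nearby $y''$ we have
$$F(x,y',y'',z_i)-H(x,y',\mathbf z)=\langle\zeta_i,y''-\eta\rangle,$$
where the $\zeta_i$ are close to the vertices of that simplex. One of these numbers is nonnegative. Hence $H(x,y',\mathbf z)\le G(x,y',y'')$ throughout the box.

At an exceptional tuple equality holds, so $H=v(x)$ and $H(x,y',\cdot)$ is maximal there. Differentiating the identity $H=\sum\lambda_iF(x,y',\eta,z_i)$, with the weights of that tuple held fixed, gives $\partial_{y'}H=0$ and $\partial_xH\ne v'(x)$.

It remains to check the conditions of Proposition (1.6) for $n=m-q$ and $l=k(m-n+1)$. Condition (i) covers $n\le2$, and hence (a). Let $n\ge3$. Under (b) or (c) we have $n\le m\le r$.

- Under (b), $l\le r-n+1$, and (ii) holds.
- Under (c), if $k=2$, or if $k\ge3$ and $n\ge4$, then $l\le2(r-n)$, and (ii) holds.
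- Under (c), if $k\ge3$ and $n=3$, then $r\ge4$ and $l\le2r-5$. Use (ii) for $r=4$ and (iii) for $r\ge5$. □

PROOF OF THEOREM (2.1). Apply Proposition (2.2) on lines. For almost every $t$ with $x+th\in\Omega$,
$$\frac d{dt}v(x+th)=p(h)\quad\text{for all }p\in D(x+th).\tag{4}$$
Integration of (4) and upper semicontinuity show that $v$ is strictly Fréchet-differentiable wherever $D$ is a singleton.

Let $S_h$ be the set of $x$ such that all $p\in D(x)$ agree at $h$. It is a $G_\delta$, and by (4) it has full measure on each line parallel to $h$. In particular it is dense. Fubini's theorem now gives the assertion about finite dimensional spaces.

In general, fix $x_0$ and $\varepsilon>0$. By compactness, there are finitely many unit vectors $h_i$ such that $\|p\|\le\max_i|p(h_i)|+\varepsilon$ on $D(x_0)-D(x_0)$. By Baire's theorem, $\bigcap S_{h_i}$ contains points $x$ arbitrarily near $x_0$. When $D(x)$ lies within $\varepsilon$ of $D(x_0)$, such a point satisfies $\operatorname{diam}D(x)\le5\varepsilon$. The open sets $\{\operatorname{diam}D<1/N\}$ are therefore dense, and $D$ is a singleton on their intersection. □

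**3. Nowhere smooth minimax functions.** Fix $Y$ and $Z$, with $Z$ having at least two points. A function on $[0,1]$ will be called a *$C^r$ minimax* if it has the form (1) for some $F\in C^r(\mathbb R\times Y\times Z)$.

THEOREM (3.1) *Every Lipschitzian function on $[0,1]$ is a $C^r$ minimax if $1\le r<m$, or if $r\ge2$ and some integer $s$ with $1\le s<m$ satisfies*
$$\frac{m-s}r+\min\Big(\frac s2,\frac k{2r-2}\Big)>1.\tag{5}$$

THEOREM (3.2) *Let $j\ge3$ be an integer, and suppose that $m\ge2j+1$, $r\ge2$ and $2r-2<jk$. There is a $C^r$ minimax $f$ such that $\partial f(x)=[-1,1]$ for every $x\in\,]0,1[$.*

We first remove the manifolds from the problem.

LEMMA (3.3) *Let $f$ be bounded on $[0,1]$, and let $Q_0$ be a compact subset of an open cube $Q\subset\mathbb R^m$. Let $F_\iota\in C^r(\mathbb R\times\mathbb R^m\times\mathbb R^k)$ be finitely many functions, at most two if $k=0$. Suppose that, for each $x\in[0,1]$:*

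(a) *for every $y\in Q$ there are $\iota$ and $z\in[0,1]^k$ with $F_\iota(x,y,z)\ge f(x)$;*

(b) *there is $y\in Q_0$ with $F_\iota(x,y,z)\le f(x)$ for all $\iota$ and $z$.*

*Then $f$ is a $C^r$ minimax.*

PROOF. Identify $Q$ with an open subset of $Y$, and copies of $\mathbb R^k$ with disjoint open subsets of $Z$. In these charts take compactly supported smooth functions $\chi,\chi_\iota$ with values in $[0,1]$, equal to $1$ on $Q_0$ and on $[0,1]^k$ respectively. With $T=\sup|f|$, put
$$F=\chi\Big[\sum\chi_\iota F_\iota-\Big(1-\sum\chi_\iota\Big)T\Big]+(1-\chi)T.$$
By (a) its minimax is at least $f$, and by (b) it is at most $f$. □

We use two facts from [12, Chapter VI, Theorems 2 and 4]. Let $S$ be a compact subset of a Euclidean space, and let $r<\rho<r+1$.

(W1) There is a $C^r$ function $\varrho_S$ comparable to $\operatorname{dist}(\cdot,S)^\rho$, namely a power of the regularized distance.

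(W2) Let $P_e$, $e\in S$, be a bounded family of polynomials of degree at most $r$, with $|\partial^\beta(P_e-P_{e'})(e)|\lesssim|e-e'|^{\rho-|\beta|}$ for $|\beta|\le r$. Then some $C^r$ function $H_0$ satisfies $|H_0(w)-P_e(w)|\lesssim|w-e|^\rho$ for all $w$ and all $e\in S$.

A *Cantor set of type $(N,\lambda)$* in $\mathbb R^d$ is the attractor of $N\ge2$ homotheties of ratio $\lambda$ which map $[0,1]^d$ onto disjoint subcubes. It exists if $N\lambda^d\le4^{-d}$. Its points are coded by sequences of digits. Two points whose codes first differ in place $h+1$ are at distance comparable to $\lambda^h$. The letter $\pi$ will denote a choice of nearest point in the relevant compact set.

The next result represents a function which is flat only to second order in $\sigma$ as the maximum of a $C^r$ family.

PROPOSITION (3.4) *Let $2\le r<\rho<r+1$. Let $U\subset\mathbb R^d$ be compact and let $\Gamma\subset\mathbb R^s$ be a Cantor set of type $(N,\lambda)$. Assume that $\mathbb R^k$ contains one of type $(N,\mu)$, where $\mu^{\rho-1}=\lambda$. Write $y=(u,\sigma)$, and let $g$ be a function on $K=U\times\Gamma$ with*
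$$|\Delta g|\le L(|\Delta u|^\rho+|\Delta\sigma|^2).\tag{6}$$
*For every $A\ge0$ and every bounded set $Q$, there is $H\in C^r(\mathbb R^{d+s}\times\mathbb R^k)$ such that:*

(a) *$H(y,z)\le g(y)$ for $y\in K$ and all $z$;*

(b) *$\max_{z\in[0,1]^k}H(y,z)\ge g(\pi u,\pi\sigma)+A|\sigma-\pi\sigma|^2$ for $y\in Q$.*

PROOF. Put $\delta(\sigma)=\operatorname{dist}(\sigma,\Gamma)$, and let $R>0$ bound $\delta$ on $Q$. For a finite word $w$, let $S_w$ and $T_w$ be the composed homotheties of the Cantor sets in $\mathbb R^s$ and $\mathbb R^k$. Choose a finite $(R\lambda/3)$-net $W$ of $\{\delta\le R\}$. To its points $p$ assign distinct points $\hat p\in[0,1]^k\setminus\bigcup_iT_i([0,1]^k)$.

Let $\mathcal P$ be the compact set of pairs $(c,z)$ of the following two kinds:

- points of the two Cantor sets having the same code;
- pairs $(S_wp,T_w\hat p)$, coded by the word $w$ followed by the terminal letter $p\in W$.

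If the codes of two pairs first differ in place $h+1$, then $|z-z'|\gtrsim\mu^h$, while $c,c',\pi c,\pi c'$ lie within $O(\lambda^h)$ of one another. Therefore, for distinct pairs,
$$\operatorname{diam}\{c,c',\pi c,\pi c'\}\lesssim|z-z'|^{\rho-1}.\tag{7}$$
Also, whenever $\delta(\sigma)\le R$, some pair satisfies
$$|\sigma-c|\le\delta(\sigma)/3.\tag{8}$$
This is clear for $\sigma\in\Gamma$. Otherwise choose $h$ with $R\lambda^{h+1}<\delta(\sigma)\le R\lambda^h$, take $w$ of length $h$ with $\pi\sigma\in S_w\Gamma$, and approximate $S_w^{-1}\sigma$ by a point of $W$.

Put $S=U\times\mathcal P$ and $\Lambda=81L+9A$. To $e=(u_e,c,z_e)\in S$ attach the polynomial
$$P_e(u,\sigma,z)=g(u_e,\pi c)+\Lambda\big(\tfrac12\delta(c)^2-|\sigma-c|^2\big).$$
The difference $P_e-P_{e'}$ is affine. By (6) and (7), its gradient is $O(|e-e'|^{\rho-1})$ and its value at $e$ is $O(|e-e'|^\rho+|e-e'|^{2\rho-2})$. Since $\rho\ge2$, (W2) supplies a function $H_0$. Set
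$$H(y,z)=H_0(y,z)-C_1\varrho_S(y,z)+C_2\varrho_K(y).$$

Let $y\in K$, and let $e\in S$ be nearest to $(y,z)$. Then $\delta(c)\le|\sigma-c|$ and $|\sigma-\pi c|\le2|\sigma-c|$. Since $\Lambda\ge8L$, we get $P_e(y,z)\le g(y)+L|u-u_e|^\rho$. This proves (a) for large $C_1$, whatever the value of $C_2$.

Let $y\in Q$. Choose a pair $(c,z)$ satisfying (8), and take $e=(\pi u,c,z)$. Then $\delta(c)\ge\frac23\delta(\sigma)$ and $|\pi c-\pi\sigma|\le3\delta(\sigma)$, so
$$P_e(y,z)\ge g(\pi u,\pi\sigma)+(\Lambda/9-9L)\,\delta(\sigma)^2.$$
As $|(y,z)-e|\le\operatorname{dist}(y,K)$, a large $C_2$ absorbs all the errors and gives (b). □

When there is no variable $\sigma$, the same conclusion holds for every $r\ge1$, with $H$ independent of $z$. One applies (W2) to the constants $g(u)$ and adds a multiple of $\varrho_U$.

PROOF OF THEOREM (3.1). We may assume that $f$ is $1$-Lipschitzian. Suppose first that (5) holds and $k\ge1$. Choose $\rho$ slightly larger than $r$, and positive rationals $a_1,a_2$ of sum $1$, with
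$$a_1<\frac{m-s}\rho,\qquad a_2<\min\Big(\frac s2,\frac k{2\rho-2}\Big).$$
Take a large integer $M$ for which $M^{a_1}$ and $M^{a_2}$ are integers. There are Cantor sets $U\subset\mathbb R^{m-s}$ of type $(M^{a_1},M^{-1/\rho})$ and $\Gamma\subset\mathbb R^s$ of type $(M^{a_2},M^{-1/2})$. There is also one of type $(M^{a_2},M^{-1/(2\rho-2)})$ in $\mathbb R^k$.

Read the pair of $h$th digits of $u$ and $\sigma$ as the $h$th digit of a number in base $M$. This defines a map $t$ of $K=U\times\Gamma$ onto $[0,1]$, satisfying (6) for some $L$. In the case $r<m$, take instead $K=U\subset\mathbb R^m$ of type $(M,M^{-1/\rho})$, with no variable $\sigma$.

Let $Q$ be an open cube containing $K$. Apply Proposition (3.4), or the remark following it, to $g_\pm=f\circ t\pm t$, and put $F_\pm=H_\pm\mp x$. For $y\in Q$ and $t=t(\pi y)$,
$$\max_{\pm,\ z\in[0,1]^k}F_\pm(x,y,z)\ge f(t)+|t-x|\ge f(x).$$
If $y\in K$ and $t(y)=x$, then $F_\pm(x,y,z)\le f(x)$ for all $z$. Lemma (3.3) applies. □

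For Theorem (3.2) we distribute the digits of $t$ among $j$ different maximizers. Each of them sees only its own digits, so the function $f$ must be constructed together with its representation.

Choose $\rho\in\,]r,r+1[$ and $\gamma$ with $\max(1,(\rho-1)/k)<\gamma<j/2$. For a large integer $B$, put
$$\lambda=B^{-\gamma},\qquad M=B^j,\qquad e_i=B^{-i}\quad(1\le i\le j).$$
Then $M\lambda^2>1$. Let $\Gamma_0$ be the set of numbers $\sigma=\sum_{h\ge1}2\omega_h\lambda^h$ with digits $\omega_h\in\{0,\dots,2jB\}$. Let $\Gamma\subset\Gamma_0$ correspond to the digits $0,\dots,2B$. For large $B$, both are Cantor sets in $\mathbb R$ to which Proposition (3.4) applies.

Put $\tau(\sigma)=\sum\omega_hM^{-h}$. If $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_j)\in\Gamma^j$, the digits add without carrying, so that
$$\sigma_0:=\sigma_1+\dots+\sigma_j\in\Gamma_0,\qquad\tau(\sigma_0)=\sum_{i=1}^j\tau(\sigma_i).\tag{9}$$

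A *cylinder of depth $h$* is the set of points with prescribed first $h$ digits. A *system* $g$ consists of functions $g_1,\dots,g_j$ on $\Gamma$ and $g_+,g_-$ on $\Gamma_0$, whose oscillations on cylinders of depth $h$ are $O(M^{-h})$. Its norm
$$\|g\|=\max_\iota\Big(\sup|g_\iota|+\sup\frac{|\Delta g_\iota|}{|\Delta\sigma|^2}\Big)$$
is finite because $M\lambda^2>1$. Define
$$A_\pm(\boldsymbol\sigma)=g_\pm(\sigma_0)+\sum_{i=1}^j(1\pm e_i)g_i(\sigma_i),\qquad V_g(x,\boldsymbol\sigma)=\max_\pm\,(A_\pm(\boldsymbol\sigma)\mp x).$$
The *trace* of $g$ is the set of points
$$P_g(\boldsymbol\sigma)=(t,w)=\big(\tfrac12(A_+-A_-),\tfrac12(A_++A_-)\big).$$
Thus $V_g(x,\boldsymbol\sigma)=w+|x-t|$. The *width* of a plane segment is the length of its horizontal projection.

LEMMA (3.5) *For $|\alpha|\le1$, consider the system $\ell_i=\tau/(1-\alpha e_i)$, $\ell_\pm=-\tau$. There is $T_\alpha>0$ such that $P_\ell$ maps every product of $j$ cylinders of depth $h$ onto a segment of slope $\alpha$ and width $T_\alpha M^{-h}$.*

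PROOF. By (9),
$$t=\sum_i\frac{e_i\,\tau(\sigma_i)}{1-\alpha e_i},\qquad w=\alpha t.$$
The $n$th digit of $\sigma_i$ enters $t$ with weight $e_iM^{-n}/(1-\alpha e_i)$. Order these weights lexicographically in $(n,i)$. For $B\ge3$, each is at most $2B$ times the next. Since the digits range from $0$ to $2B$, the greedy algorithm shows that the sums over $n>h$ fill the entire interval from $0$ to their maximum. That maximum is proportional to $M^{-h}$. □

LEMMA (3.6) *Fix a system $g$, a point $P$ of its trace, and $|\alpha|\le1$. Let $\Sigma$ be a segment of slope $\alpha$ and sufficiently small width $\varepsilon$, lying within $2\varepsilon$ of $P$. There is a system $g'$ such that:*

(a) *the trace of $g'$ contains $\Sigma$;*

(b) *for every $\boldsymbol\sigma$, either $P_{g'}(\boldsymbol\sigma)\in\Sigma$ or $V_{g'}(\cdot,\boldsymbol\sigma)\ge V_g(\cdot,\boldsymbol\sigma)$;*

(c) *$\|g'-g\|\to0$ as $\varepsilon\to0$.*

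PROOF. Write $P=P_g(\boldsymbol\sigma^*)$ and $\sigma^*_\pm=\sigma_0^*$. Choose $h$ with $T_\alpha M^{-h-1}<\varepsilon\le T_\alpha M^{-h}$, and put $\kappa=\varepsilon M^h/T_\alpha\le1$. On the cylinder $J_\iota$ of depth $h$ containing $\sigma_\iota^*$, set
$$g'_\iota=g_\iota(\sigma^*_\iota)+\kappa\big(\ell_\iota-\ell_\iota(\sigma_\iota^*)\big)+b_\iota,$$
where $b_1=\dots=b_j=0$.

If $\boldsymbol\sigma\in J_1\times\dots\times J_j$, then $\sigma_0\in J_\pm$. When $b_\pm=0$, Lemma (3.5) shows that this product is mapped onto a segment through $P$ of slope $\alpha$ and width $\varepsilon$. Choose $b_\pm=O(\varepsilon)$ so as to translate that segment onto $\Sigma$. This gives (a). Moreover $|g'_\iota-g_\iota|\le C\varepsilon$ on $J_\iota$, with $C$ independent of $\varepsilon$.

Outside $J_\iota$, put $g'_\iota=g_\iota+C'\varepsilon$. If some $\sigma_i\notin J_i$, both $A_+$ and $A_-$ increase by at least $(C'/2-(2j+1)C)\varepsilon$. A large $C'$ therefore gives (b).

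Clearly $g'$ is a system. If two codes first differ in place $h'+1$, the corresponding values of $g'_\iota-g_\iota$ differ by $O(M^{-\max(h,h')})$. Hence $\|g'-g\|\lesssim(M\lambda^2)^{-h}$, which proves (c). □

PROOF OF THEOREM (3.2). We construct piecewise affine functions $f_0\ge f_1\ge\cdots$ on $[0,1]$, with slopes in $]-1,1[$. At stage $n$ we also have finitely many systems $g$. They satisfy $V_g(x,\boldsymbol\sigma)\ge f_n(x)$ for all $x\in[0,1]$ and all $\boldsymbol\sigma$, and their traces cover the graph of $f_n$.

Start with $f_0=0$ and a system $g^0$ with trace $[0,1]\times\{0\}$, obtained by scaling in Lemma (3.5). Let $I_0,I_1,\dots$ list the rational open intervals of $]0,1[$, each infinitely often.

At stage $n$, choose $x^*\in I_n$ interior to an affine piece of $f_n$, of slope $\alpha$. Choose a system $g$ whose trace contains $(x^*,f_n(x^*))$. Put
$$f_{n+1}(x)=f_n(x)-\tfrac12(1-|\alpha|)\,(\varepsilon-|x-x^*|)^+,$$
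with $\varepsilon$ so small that the change takes place inside that piece and inside $I_n$. Apply Lemma (3.6) to each of the two new segments. This adds two systems, whose *parent* is $g$, and the required properties persist.

Number the systems $g^1,g^2,\dots$ as they appear. By decreasing $\varepsilon$ at each stage, we ensure that $g^p$ is within $3^{-\rho p}$ of its parent in norm.

The limit $f$ of the $f_n$ is $1$-Lipschitzian. It agrees with $f_n$ at the endpoints of the pieces of $f_n$. Every piece, of slope $\alpha$ say, is eventually modified, and its first modification creates pieces of slopes $\alpha\pm\frac12(1-|\alpha|)$. Iterating either map gives slopes tending to $1$ or to $-1$. Every interval contains a piece, and hence contains chords of $f$ with slopes arbitrarily near $1$ and $-1$. Thus $\partial f=[-1,1]$ on $]0,1[$.

We next index all the systems by one real variable. Put $u_0=0$, and $u_p=u_q+2\cdot3^{-p}$ if $g^q$ is the parent of $g^p$. For $p\ne p'$, let $h$ be the least index occurring in exactly one of their chains of ancestors, each system being counted in its own chain. Then
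$$|u_p-u_{p'}|\ge3^{-h},\qquad\|g^p-g^{p'}\|\le\sum_{i\ge h}3^{-\rho i}\lesssim|u_p-u_{p'}|^\rho.$$
Hence $u_p\mapsto g^p$ extends to a family $g(u)$ on the compact set $U=\overline{\{u_p\}}$, and each component $g_\iota(u,\sigma)$ satisfies (6) for some $L$. By construction,
$$f(x)=\min_{u\in U,\ \boldsymbol\sigma\in\Gamma^j}V_{g(u)}(x,\boldsymbol\sigma).\tag{10}$$

It remains to replace the sums $A_\pm$ by a single maximum. Introduce $j$ further variables, so that $y=(u,\boldsymbol\sigma,w_1,\dots,w_j)\in\mathbb R^{2j+1}$. Any remaining coordinates of $\mathbb R^m$ are ignored, and set equal to $0$ in $Q_0$. Let $Q_0$ be the compact set of points with
$$u\in U,\quad\boldsymbol\sigma\in\Gamma^j,\quad w_i=g_i(u,\sigma_i)-\frac{f(x)}{2j}\ \ (1\le i\le j)\quad\text{for some }x\in[0,1],$$
and let $Q$ be an open cube containing it.

Apply Proposition (3.4) to each $g_\iota$, with $A=8jL$ and with bounded sets large enough to contain all the arguments arising from $Q$. Define $c_\pm>0$ by $c_\pm^{-1}+\frac1{2j}\sum_i(1\pm e_i)=1$, and put
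$$F_i=2j\,\big(H_i(u,\sigma_i,z)-w_i\big),$$
$$F_\pm=c_\pm\Big(H_\pm(u,\sigma_1+\dots+\sigma_j,z)\mp x+\sum_i(1\pm e_i)w_i\Big).$$
At a minimizer in (10), with the $w_i$ specified above, all these functions are at most $f(x)$ for every $z$. This is (3.3)(b).

For $y\in Q$, let $G_\iota$ be the maximum of $H_\iota$ over $z\in[0,1]^k$. Each of the two numbers
$$G_\pm\mp x+\sum_i(1\pm e_i)G_i\tag{11}$$
is a convex combination of the maxima of the $F_\iota$. Since $\sum\pi\sigma_i\in\Gamma_0$, any point of $\Gamma_0$ nearest to $\sum\sigma_i$ lies within $2\sum|\sigma_i-\pi\sigma_i|$ of $\sum\pi\sigma_i$. Consequently
$$G_\pm\ge g_\pm\Big(\pi u,\sum\pi\sigma_i\Big)-4jL\sum|\sigma_i-\pi\sigma_i|^2,$$
$$G_i\ge g_i(\pi u,\pi\sigma_i)+8jL\,|\sigma_i-\pi\sigma_i|^2.$$
As $1\pm e_i\ge\frac12$, the larger of the numbers (11) is at least $V_{g(\pi u)}(x,\pi\boldsymbol\sigma)\ge f(x)$. This is (3.3)(a), and the proof is complete. □

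COROLLARY (3.7) *The values and bounds in the table of the introduction hold.*

PROOF. The upper bounds are given by Theorem (2.1). Nowhere smooth Lipschitzian functions exist [7, Proposition (1.9)], so Theorem (3.1) gives $r^*\ge m$. For $k=2$ and $r=m\ge3$, inequality (5) holds with $s=1$. For $m=3$, $r\ge3$ and $k\ge2r-3$, it holds with $s=2$; hence $r^*(3,k)\ge k/2+2$. For $m\ge7$, use Theorem (3.2) with $j=\lfloor(m-1)/2\rfloor$. □

In the exactly solved cases, the loss of generic smoothness coincides with the representability of all Lipschitzian functions. In high dimensions the two phenomena separate, as the classical entropy argument of Kolmogorov and Tikhomirov [6] shows.

PROPOSITION (3.8) *If every Lipschitzian function on $[0,1]$ is a $C^r$ minimax, then $r\le m+k+1$.*

PROOF. A bounded subset of $C^r([0,1]\times Y\times Z)$ can be covered by $\exp(C\varepsilon^{-(m+k+1)/r})$ uniform balls of radius $\varepsilon$ [6]. The map $F\mapsto v$ does not increase uniform distances, so the uniform closure of its image satisfies the same kind of bound. By Baire's theorem, one of these closures contains a ball of the Banach space of Lipschitzian functions. Such a ball requires $\exp(c/\varepsilon)$ uniform balls. □

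Thus, for $m\ge7$ and $m+k+1<r<1+\frac k2\lfloor\frac{m-1}2\rfloor$, some Lipschitzian functions are not $C^r$ minimaxes, while some $C^r$ minimaxes are nowhere smooth. We have not determined $r^*$ outside the first four lines of the table. In particular, the order $r=k/2+2$ for $m=3$ and even $k\ge4$ remains undecided, as does the asymptotic coefficient of $km$.
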